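# The sample complexity of spectral neighbor joining

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral neighbor joining (SNJ) recovers a latent tree by greedily merging sets of leaves according to the second singular value of a submatrix of estimated affinities. For the $d$-state Jukes–Cantor model with $m$ leaves and edge affinities between $\delta$ and $\xi$, Jaffe et al. proved that $O(m^{\max\{2,\,4\log_2(1/\delta)\}}\log m)$ samples suffice. We determine the worst-case sample complexity of the same algorithm up to logarithmic factors, for all $d$ and all $\delta<\xi$. It is $m^\alpha$ for an explicit exponent $\alpha$. For every $d\ge3$ this exponent is strictly smaller than the known one, and it can be smaller than one. For $d=2$ we prove that the known exponent is sharp. On caterpillar trees and on almost all topologies, the sample complexity is $m^{2/(d-1)}$ up to logarithmic factors, regardless of $\delta$ and $\xi$. On these trees, thresholding the input of SNJ makes it polylogarithmic.

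**Keywords:** latent tree models, spectral methods, neighbor joining, phylogenetics, sample complexity, matrix concentration

## 1 Introduction

In a latent tree model, random variables sit at the nodes of an unknown tree and only the leaves are observed. In phylogenetics the leaves are species and the samples are sites of a sequence. Since sequences have limited length, it is important to know how many samples $n$ a given method needs for a tree with $m$ leaves.

The answer varies widely between methods. Classical neighbor joining [2] is consistent [3], but may need very long sequences [4]. Short quartet methods need polynomially many samples in the worst case and polylogarithmically many on almost all trees [5]. When the edges are short enough (the Kesten–Stigum regime), methods that explicitly or implicitly estimate ancestral states need $O(\log m)$ samples for discretized edge lengths [6, 7], and $O(\log^2m)$ samples without discretization [8].

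Two lines of work are closest to this paper. The first is spectral tree reconstruction. Jaffe, Amsel, Aizenbud, Nadler, Chang and Kluger [1] introduced SNJ and found it accurate in simulations with hundreds of leaves and short sequences. Their guarantee [1, Theorem 4.3], however, requires at least order $m^2\log m$ samples. Zhang and Tan [11] extended the analysis to corrupted Gaussian data, without improving the dependence on $m$. Later spectral guarantees [12, 13] concern top-down algorithms. We know of no better upper bound for SNJ, and of no lower bound specific to it. The related Tree SVD algorithm [9] suffers from comparing splits of different sizes [10], and [1] raised the possibility that SNJ does too.

The second line of work is the estimation of a covariance matrix multiplied entrywise by a fixed mask [14, 15]. The leading error term in the input of SNJ has this form. As in Chen, Gittens and Tropp [15], we control it by matrix concentration.

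**Our contribution.** In Section 4 we determine the worst-case sample complexity of SNJ up to logarithmic factors (Theorem 4.1). The algorithm, the affinity estimator and the model are those of [1]. The upper bound follows from an explicit guarantee for each tree (Theorem 4.2). The lower bound comes from trees on which noise blocks the correct merges while an incorrect merge keeps a low score. In Section 5 we determine the sample complexity on caterpillars and on almost all topologies. For DNA data it is $m^{2/3}$ up to logarithmic factors. Section 6 compares these results with earlier guarantees for SNJ and for other methods.

## 2 Problem setup

Let $\mathcal T$ be an unrooted binary tree with leaf set $[m]$, $m\ge4$. Each node takes one of $d\ge 2$ states, and we write
$$p=d-1,\qquad q=(p-2)_+,\qquad\text{where } z_+=\max\{z,0\}.$$
In the Jukes–Cantor model, an arbitrary starting node has a uniform state. Across an edge $e$, the state is copied with probability $\lambda_e$ and is otherwise redrawn uniformly.

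Let $\lambda_{ij}$ be the product of the $\lambda_e$ on the path between nodes $i$ and $j$. Their *affinity* is $\lambda_{ij}^p$, the determinant of their transition matrix. Let $R$ be the $m\times m$ matrix of affinities between leaves. We fix $0<\delta<\xi<1$ and assume
$$\delta\le\lambda_e^p\le\xi\quad\text{for every edge } e. \tag{1}$$
The inequalities are strict in [1]. This makes no difference below, since success probabilities are continuous in the $\lambda_e$.

We observe $n$ independent copies of the leaf states $(x_1,\dots,x_m)$. Let $\phi(1),\dots,\phi(d)\in\mathbb R^p$ be the unit vertices of a centered regular simplex. Under a uniform state, $\phi$ has mean zero and covariance $I/p$. Define
$$Y(i,j)=\langle\phi(x_i),\phi(x_j)\rangle=\begin{cases}1&x_i=x_j,\\-1/p&x_i\ne x_j.\end{cases}$$
The matrix $Y$ is positive semidefinite with unit diagonal, and $\mathbb EY(i,j)=\lambda_{ij}$. Let $\hat\lambda_{ij}$ be the sample mean of $Y(i,j)$, and let $Z_{ij}=\hat\lambda_{ij}-\lambda_{ij}$. In this notation, the estimator of [1] is
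$$\hat R(i,j)=(\hat\lambda_{ij})_+^p .$$

Throughout, $\|\cdot\|$ is the spectral or Euclidean norm and $\circ$ is the entrywise product. Distances in the tree count edges. Positive constants $c,C$ and implied constants depend only on $d,\delta,\xi$. "With high probability" (w.h.p.) means with probability tending to one as $m\to\infty$.

## 3 Background: the spectral neighbor joining algorithm

A *clan* is the set of leaves on one side of an edge. Its *root* is the endpoint of the edge on that side. Deleting an internal node leaves three clans, the *branches* at that node.

For a matrix $M$, let $M(I,J)$ be the submatrix with rows $I$ and columns $J$, and let $M^A=M(A,A^c)$. If $A$ is a clan, all paths from $A$ to $A^c$ share an edge, so $R^A$ has rank one [1, Lemma 3.1]. The *score* of a set $A$ is the second singular value
$$s(A)=\sigma_2(\hat R^A),$$
taken to be zero if the matrix has a single row or column.

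SNJ maintains a partition of $[m]$ into *active* sets, initially the singletons. While there are more than three, it merges the two whose union has the lowest score. It then joins the last three sets at a node. We say that a set is *formed* when it becomes active. The output equals $\mathcal T$ exactly when every set formed is a clan. All results below hold for every rule for breaking ties.

The *sample complexity* of SNJ on a given model is the least $n_0$ such that SNJ succeeds with probability at least $1/2$ for all $n\ge n_0$. Let $n^*(m)$ be its maximum over all models with $m$ leaves that satisfy (1).

## 4 Analysis

We first state the main theorem. Section 4.1 treats the population setting, Section 4.2 proves the upper bound, and Section 4.3 proves the lower bound. The auxiliary lemmas are proved in Appendix A.

Define
$$\gamma=\big(2\log_2(1/\delta)-1\big)_+,\qquad \kappa=\frac2p\log_2(1/\xi),\qquad \mu_k=(1-k\kappa)_+,$$
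and
$$\alpha=\begin{cases}2+2\gamma& d=2,\\ \max\{\,2\gamma+\mu_{p-1}+\mu_p,\ \ \gamma+\mu_{p-2}\,\}& d\ge3.\end{cases} \tag{2}$$

**Theorem 4.1.** *Fix $d\ge2$ and $0<\delta<\xi<1$.*

*(i) For every tree satisfying (1), SNJ succeeds with probability at least $1-\epsilon$ if*
$$n\ge C\,m^\alpha\,(\log m)^2\log(m/\epsilon).$$
*The factor $(\log m)^2$ can be omitted unless $k\kappa=1$ for some $k\in\{q,p-1,p\}$.*

*(ii) There is a sequence of trees satisfying (1), one for each large $m$, on which SNJ fails w.h.p. whenever $n\asymp m^\alpha/(\log m)^{4+6\gamma}$.*

*In particular, $n^*(m)=m^\alpha$ up to a power of $\log m$.*

The guarantee of [1] is $O(m^{2+2\gamma}\log(m/\epsilon))$. Since $\mu_k<1$ for $k\ge1$, we have $\alpha<2+2\gamma$ whenever $d\ge3$. Part (ii) also shows that for every large $n$ there is a tree with $n^{1/\alpha+o(1)}$ leaves on which SNJ is likely to fail with $n$ samples.

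Three sources of error contribute to $\alpha$: a linear fluctuation, a quadratic bias, and a bias on pairs of distant leaves. Their exponents are
$$\alpha_1=2\gamma+\mu_{p-1}+\mu_p,\qquad\alpha_2=\gamma+\mu_q,\qquad\alpha_3=2(1+\gamma)/p .$$
The assumption $\delta<\xi$ gives
$$1+\gamma>p\kappa,\qquad\text{hence}\qquad\gamma+\mu_p>0\quad\text{and}\quad\alpha_3>2\kappa. \tag{3}$$
For $p=1$, $\alpha_3$ is strictly the largest of the three. For $p=2$, $\alpha_2=\alpha_3$. For $p\ge3$, Eq. (3) gives $\alpha_2\ge1+\gamma-(p-2)\kappa>\alpha_3$. Thus $\alpha=\max\{\alpha_1,\alpha_2,\alpha_3\}$ in all cases.

We write $b=\xi^{1/p}=2^{-\kappa/2}$ for the largest allowed value of $\lambda_e$.

### 4.1 The spectral gap in the population setting

Let $g$ be the minimum of $\sigma_2(R^{A\cup B})$ over disjoint clans $A,B$ whose union is neither a clan nor $[m]$. Let $D$ be the *depth* of $\mathcal T$ [5]: the maximum, over all clans, of the distance from the root of the clan to its nearest leaf in the clan.

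**Lemma 4.1.** *We have $g\ge(1-\xi)\delta^2\max\{m^{-\gamma},\delta^{2D}\}$. SNJ returns $\mathcal T$ on any input $R'$ with $\|R'-R\|<g/2$.*

The order $m^{-\gamma}$ and the perturbation argument are due to [1, Theorems 4.1 and 4.2]. We include a short proof, which also corrects the constant. A quartet can have $g=\delta^2(1-\xi)$, and this is below the value $\delta^3(1-\xi^2)$ stated there when $\delta(1+\xi)>1$.

### 4.2 Sufficient number of samples for exact reconstruction

For $k\ge0$ let $K_k$ be the $m\times m$ matrix with entries $\lambda_{ij}^k$, and let $N_k=\|K_k\|$. Thus $K_p=R$ and $N_0=m$, and $N_k$ is nonincreasing in $k$.

**Theorem 4.2.** *SNJ recovers $\mathcal T$ with probability at least $1-\epsilon$ if*
$$n\ge2d^2\log\Big(\frac{2m^2}\epsilon\Big)\cdot\max\Big\{\frac{36N_{p-1}N_p}{g^2},\ \frac{12N_q}{g},\ \Big(\frac{6m}g\Big)^{2/p}\Big\}.$$

The analysis in [1] bounds $\|\hat R-R\|$ by $m$ times the largest entrywise error. The next lemma separates the linear part of the error from the rest. Set
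$$t=\sqrt{2\log(2m^2/\epsilon)/n},\qquad\tau=pt,\qquad F=pK_{p-1}\circ Z,\qquad\Delta=\hat R-R-F. \tag{4}$$

**Lemma 4.2.** *With probability at least $1-\epsilon$, we have $\max_{i,j}|Z_{ij}|\le t$ and*
$$\|F\|\le\tau\sqrt{N_{p-1}N_p}+\tfrac13\tau^2N_{p-1},\qquad|\Delta_{ij}|\le\tfrac32\tau^2\lambda_{ij}^q+\tau^p\quad\text{for all } i,j.$$
*On this event,*
$$\|\hat R-R\|\le\tau\sqrt{N_{p-1}N_p}+2\tau^2N_q+m\tau^p. \tag{5}$$

The second lemma bounds $N_k$ over all topologies.

**Lemma 4.3.** *For $k\in\{0,\dots,p\}$, $N_k\le Cm^{\mu_k}$ if $k\kappa\ne1$, and $N_k\le C\log^2m$ if $k\kappa=1$.*

*Proof of Theorems 4.2 and 4.1(i).* Under the condition of Theorem 4.2, each term in (5) is smaller than $g/6$, so Lemma 4.1 applies. By Lemmas 4.1 and 4.3, the three terms in the maximum are $O(m^{\alpha_1})$, $O(m^{\alpha_2})$ and $O(m^{\alpha_3})$, apart from a factor $\log^2m$ when $k\kappa=1$. This equality holds for at most one $k$. ∎

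### 4.3 A matching lower bound

A large error $\|\hat R-R\|$ does not by itself make SNJ fail, because the algorithm can postpone a noisy merge. The first lemma gives two deterministic situations in which every order of correct merges is blocked.

**Lemma 4.4.** *SNJ fails if either of the following holds for some $\rho\ge0$.*

*(i) An internal edge has branches $A,U$ at one end and $B,V$ at the other. The set $A\cup B$, and every clan contained in $A$ or in $B$, has score at most $\rho$. Each of $U$ and $V$ contains a clan, possibly itself, with score above $\rho$.*

*(ii) The branches at some node are $\{y\}$, $X_1\cup X_2$ and $X_3\cup X_4$, where $X_1,\dots,X_4$ are disjoint clans. For every $i$, $s(X_i\cup\{y\})\le\rho$ and $X_i$ contains a clan with score above $\rho$.*

The next three lemmas are used to show that a true clan has a large score.

**Lemma 4.5.** *Let $M=\sigma uv^T+E$, with unit vectors $u,v$ and $\|E\|\le\sigma$. For all unit vectors $w\perp u$ and $z\perp v$,*
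$$\sigma_2(M)\ge\tfrac12|w^TEz|-\|E\|^2/\sigma .$$

**Lemma 4.6.** *Consider a sequence of trees satisfying (1) and disjoint leaf sets $I,J$, with $|I|,|J|,n\to\infty$. If $f$ is continuous with polynomial growth, then*
$$\frac1{|I||J|}\sum_{i\in I,\,j\in J}f(\sqrt n\,Z_{ij})\longrightarrow\mathbb Ef\big(\mathcal N(0,1/p)\big)\quad\text{in probability.}$$

**Lemma 4.7.** *Take $\epsilon=1/m$ in (4). Along a sequence of trees satisfying (1), let $I_0,I_1\subseteq S$ and $J_0,J_1\subseteq S^c$ be disjoint nonempty leaf sets, with $|I_1|,|J_1|,n\to\infty$. Suppose that $\lambda_{ij}\le t$ on $I_0\times J_1$ and on $I_1\times J_0$. Then w.h.p.*
$$s(S)\ge\min\Big\{\|\hat R(I_0,J_0)\|,\ c\sqrt{|I_1||J_1|}\,n^{-p/2}\Big\}-(2t)^p\sqrt{m(|I_0|+|J_0|)} .$$

*Proof of Theorem 4.1(ii).* By the discussion following (3), one of three cases holds:

1. $\alpha=\alpha_1>\max\{\alpha_2,\alpha_3\}$;
2. $p\ge3$ and $\alpha=\alpha_2>\alpha_3$;
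3. $p\le2$ and $\alpha=\alpha_3$.

Step 1 collects error bounds and Step 2 describes the trees. Steps 3–5 treat the three cases.

**Step 1: error bounds.** Put $\omega=m^\alpha/n\asymp(\log m)^{4+6\gamma}$. We work on the event of Lemma 4.2 with $\epsilon=1/m$, so that $\tau^2\le C\omega m^{-\alpha}\log m$. Lemma 4.3 gives
$$\begin{aligned}
\tau\sqrt{N_{p-1}N_p}&\le Cm^{-\gamma-(\alpha-\alpha_1)/2}\sqrt{\omega\log^3m}, &\quad \tau^2N_{p-1}&\le m^{-\gamma-(\gamma+\mu_p)+o(1)},\\
\tau^2N_q&\le m^{-\gamma-(\alpha-\alpha_2)+o(1)}, &\quad m\tau^p&\le m^{-\gamma-p(\alpha-\alpha_3)/2+o(1)}.
\end{aligned} \tag{6}$$
Since $\log^3m=o(\omega)$ and $\gamma+\mu_p>0$, it follows that
$$\|\hat R-R\|\le m^{-\gamma+o(1)},\qquad\|F\|=o(\omega m^{-\gamma}). \tag{7}$$

**Step 2: the trees.** Let $\mathcal G$ be a rooted binary tree with fewer than $m$ leaves, and let $\ell\ge m/8$. A *piece* of height $h$ ending in $\mathcal G$ is built as follows. Start with a perfect binary tree of height $h$ and call one of its leaves $v_1$. Attach a path $v_1,\dots,v_{\ell+1}$. Attach a new leaf $y_j$ to $v_j$ for each $j\le\ell$, and identify $v_{\ell+1}$ with the root of $\mathcal G$.

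Edges inside a copy of $\mathcal G$ have affinity $\xi$. All other edges in this proof have affinity $\delta$. The vector of affinities between the root of a piece and its leaves therefore has squared norm at most
$$(2\delta^2)^h+\delta^{2h}\Big(\frac{\delta^2}{1-\delta^2}+m\delta^{2\ell}\Big)\le C(2\delta^2)^h. \tag{8}$$
If $\gamma>0$, then $2\delta^2=2^{-\gamma}$.

Let $H=\lfloor\log_2(m/100)\rfloor$. In Cases 1 and 2 we use the tree of Lemma 4.4(ii), in which each $X_i$ is a piece. The pieces have height $H$ if $\gamma>0$ and height $0$ otherwise, so (8) is $O(m^{-\gamma})$. They end in a tree $\mathcal G$ with at most $m/16$ leaves, specified below. The four lengths $\ell\ge m/8$ are chosen to give $m$ leaves in total.

The second singular value of a matrix is at most the norm of the matrix left after deleting one row. Also, $0\le\hat R(i,j)\le2^p(\lambda_{ij}^p+t^p)$. Deleting the row of $y$ gives
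$$s(X_i\cup\{y\})\le\big\|\hat R\big(X_i,(X_i\cup\{y\})^c\big)\big\|\le C(m^{-\gamma}+mt^p)\le Cm^{-\gamma}.$$
Here we used (8), and then (6) with $\alpha>\alpha_3$. By Lemma 4.4(ii) and a union bound over the four pieces, it suffices to find a clan $S$ in $\mathcal G$ such that
$$m^\gamma s(S)\to\infty\quad\text{in probability.} \tag{9}$$

**Step 3: the linear fluctuation (Case 1).** Let $I$ and $J$ be perfect binary trees of heights $h$ and $h'$, identified with their leaf sets. Take $h=H$ if $\mu_{p-1}>0$ and $h=1$ otherwise. Take $h'=H$ if $\mu_p>0$ and $h'=1$ otherwise. Let $S$ join $I$ and one further leaf under a new root, and let $\mathcal G$ join $S$ and $J$ under a new root.

On $I\times J$ we have $\lambda_{ij}=\lambda_0:=b^{h+h'+3}$. Write $R(S,J)=\sigma uv^T$ with unit vectors $u,v$. Then $u$ is constant on $I$, $v$ is constant, and
$$\sigma^2\asymp(2\xi^2)^{h'}\big(1+(2\xi^2)^h\big)\ge cm^{2\mu_p}.$$

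Let $z$ equal $|J|^{-1/2}$ on one of the two subtrees below the root of $J$, and $-|J|^{-1/2}$ on the other. Then $z\perp v$. Put $\Psi=\sum_{j\in J}z_j\phi(x_j)$. Given the states $a,a'$ at the roots of these two subtrees, the mean of $\Psi$ is $\frac12|J|^{1/2}b^{h'-1}(\phi(a)-\phi(a'))$. Since $\mathbb E\|\phi(a)-\phi(a')\|^2=2(1-b^2)$, Jensen's inequality gives
$$\mathbb E\|\Psi\|^2\ge c|J|b^{2h'}.$$

For sibling leaves $i,i'\in I$, let $W=\langle\phi(x_i)-\phi(x_{i'}),\Psi\rangle$ and let $\bar W$ be its sample mean. With $e_i$ the standard basis vectors,
$$(e_i-e_{i'})^TF(S,J)z=p\lambda_0^{p-1}\bar W .$$
Given $\Psi$ and the state of their parent, $\phi(x_i)$ and $\phi(x_{i'})$ are independent and identically distributed. Each is redrawn uniformly with probability $1-b$, so its conditional covariance is at least $(1-b)/p$ times the identity. Therefore
$$\mathbb EW=0,\qquad\mathbb EW^2\ge c|J|b^{2h'},\qquad|W|\le2|J|^{1/2}.$$
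The Berry–Esseen theorem now gives
$$\Pr\Big(|\bar W|\le\omega^{-1/4}\sqrt{|J|b^{2h'}/n}\Big)\le C\omega^{-1/4}+\frac{Cb^{-h'}}{\sqrt n}.$$
This tends to zero, because $b^{-h'}\le m^{\kappa/2}$ and $\alpha>2\kappa$. By Markov's inequality, w.h.p. $|\bar W|$ exceeds this threshold for at least half of the $|I|/2$ sibling pairs.

Let $w$ be the normalized projection of $F(S,J)z$ onto the span of the orthogonal vectors $e_i-e_{i'}$. Then $w\perp u$, and w.h.p.
$$w^TF(S,J)z\ge c\,\omega^{-1/4}\sqrt{\frac{(2b^{2(p-1)})^h(2b^{2p})^{h'}}n}\asymp\omega^{-1/4}\sqrt{\frac{m^{\mu_{p-1}+\mu_p}}n}=\omega^{1/4}m^{-\gamma}.$$

In this case (6) gives $\|\Delta\|=o(m^{-\gamma})$. Let $E=(\hat R-R)(S,J)$. By (3) and (7), $\|E\|/\sigma\le m^{-c}$, and hence $\|E\|^2/\sigma=o(m^{-\gamma})$. Lemma 4.5 yields $s(S)\ge\sigma_2(\hat R(S,J))\ge c\omega^{1/4}m^{-\gamma}$, which proves (9).

**Step 4: the quadratic bias (Case 2).** Let $S$ join two perfect binary trees of heights $H$ and $H+1$, called its *parts*. Let $\mathcal G$ join $S$ and a copy $S'$ of $S$. For $i\in S$ and $j\in S'$,
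$$\lambda_{ij}=\lambda_0\zeta_i\zeta_j,\qquad\lambda_0=b^{2H+4}\asymp m^{-\kappa},$$
where $\zeta$ equals $1$ on the smaller part and $b$ on the larger part. Thus $R(S,S')=\sigma uu^T$, where $\sigma\asymp m^{1-p\kappa}$ and $u$ is proportional to the entrywise power $\zeta^p$.

In the orthonormal basis formed by the normalized indicators of the two parts, $\zeta^k=2^{H/2}(1,\sqrt2\,b^k)$. Let $w$ be the unit vector proportional to $(\sqrt2\,b^p,-1)$ in this basis. Then $w\perp u$ and
$$\langle w,\zeta^{p-2}\rangle^2=\frac{2^{H+1}(b^p-b^{p-2})^2}{1+2b^{2p}}\asymp m .$$

Since $\alpha>2\kappa$, we have $t/\lambda_0\le m^{-c}$. Hence $\hat\lambda_{ij}>0$ on $S\times S'$, and the binomial expansion gives, uniformly on this block,
$$\Delta_{ij}=\binom p2\lambda_{ij}^{p-2}Z_{ij}^2+O(\lambda_0^{p-3}t^3)=\binom p2\lambda_{ij}^{p-2}Z_{ij}^2+o(\lambda_0^{p-2}/n).$$
Apply Lemma 4.6 with $f(z)=z^2$ to the four pairs consisting of a part of $S$ and a part of $S'$. This gives
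$$w^T\Delta(S,S')w=\binom p2\frac{\lambda_0^{p-2}}n\Big(\frac1p\langle w,\zeta^{p-2}\rangle^2+o_P(m)\Big).$$
The inequality $\alpha_2\ge\alpha_1$ implies $\mu_{p-2}\ge\gamma+\mu_p>0$, so $m\lambda_0^{p-2}\asymp m^{\mu_{p-2}}$. The last display is therefore at least $c\omega m^{-\gamma}$ w.h.p.

By (7), the contribution of $F$ is of smaller order. For $E=(\hat R-R)(S,S')$, Eqs. (3) and (7) again give $\|E\|/\sigma\le m^{-c}$. Lemma 4.5 with $z=w$ yields $s(S)\ge c\omega m^{-\gamma}$, which proves (9).

**Step 5: the bias on distant pairs (Case 3).** If $\gamma=0$, then $\alpha=2/p$, and the claim is Theorem 5.1(ii) applied to a caterpillar. The proof of that theorem does not use Theorem 4.1.

Suppose that $\gamma>0$, and choose $h$ with $2^h\asymp m/\log^3m$. We use the tree of Lemma 4.4(i). The branches $A,B$ are perfect binary trees of height $h$. The branches $U,V$ are pieces of height $h$ ending in a single leaf, with lengths $\ell\ge m/3$ chosen to give $m$ leaves in total. Put
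$$\beta=mn^{-p/2}=\omega^{p/2}m^{-\gamma},$$
and note that $\beta\to0$.

By (8), $\|R^{A\cup B}\|\le C2^{-\gamma h}\le Cm^{-\gamma}\log^{3\gamma}m=o(\beta)$. We also have $\|F\|=o(\beta)$. This follows from (7) if $p=2$, and from (6) and $\alpha_1<\alpha$ if $p=1$. Since $p\le2$, Lemma 4.2 gives $|\Delta_{ij}|\le3\tau^p$. Hence, for all $S\subseteq A\cup B$,
$$\|\Delta^S\|\le3\tau^p\sqrt{2^{h+1}m}\le C\beta(\log m)^{(p-3)/2}=o(\beta).$$
So $A\cup B$ and all clans in $A$ or $B$ have score $o(\beta)$, uniformly.

Now let $S\subseteq U$ be the clan below $v_2$. Apply Lemma 4.7 with $I_0=\{y_2\}$ and $J_0=\{y_1\}$. Let $I_1$ and $J_1$ be the last $\lfloor m/6\rfloor$ leaves $y_j$ in $U$ and in $V$, respectively. The pairs in $I_0\times J_1$ and $I_1\times J_0$ are at distance at least $m/6$, so they satisfy $\lambda_{ij}\le t$. Moreover, $\hat R(y_2,y_1)\ge\delta^3-\tau$ and $\sqrt m\,t^p=o(\beta)$. Thus $s(S)\ge c\beta$ w.h.p. The same argument applies in $V$, and Lemma 4.4(i) completes the proof. ∎

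## 5 Caterpillar trees and almost all trees

The worst-case trees of Section 4.3 rely on large perfect binary subtrees. Most topologies have none, and for them the exponent depends only on $d$.

We say that $\mathcal T$ has *growth at most $G$* if, for every leaf and every $k\ge1$, at most $Gk$ nodes are at distance exactly $k$ from that leaf. We say that it has a *central pair* if some internal edge has branches $\{y\},U$ at one end and $\{y'\},V$ at the other, with $|U|,|V|\ge m/\log m$.

**Theorem 5.1.** *Let $\mathcal T$ satisfy (1) and have growth at most $G$.*

*(i) SNJ succeeds with probability at least $1-\epsilon$ if $n\ge CG^Cm^{2/(d-1)}\log(m/\epsilon)$.*

*(ii) Along any sequence of such trees with a central pair and $G\le5\log_2m$, SNJ fails w.h.p. if $n\asymp m^{2/(d-1)}/\log^4m$.*

*(iii) Let $\tilde R(i,j)=\hat R(i,j)\,\mathbf 1\{\hat\lambda_{ij}>2t\}$, with $t$ as in (4). SNJ applied to $\tilde R$ succeeds with probability at least $1-\epsilon$ if $n\ge CG^C\log(m/\epsilon)$.*

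A large caterpillar, in which the internal nodes form a path, has a central pair and growth at most $4$. The following lemma, proved in Appendix B, covers almost all topologies.

**Lemma 5.1.** *A uniformly random binary tree on $m$ labeled leaves w.h.p. has a central pair and growth at most $5\log_2m$.*

On all these trees, and for any edge affinities satisfying (1), the sample complexity of SNJ is therefore $m^{2/(d-1)}$ up to a power of $\log m$. The cause is a bias of order $n^{-p/2}$ in most entries of $\hat R$. Part (iii) removes this bias by thresholding, a device from sparse covariance estimation [17, 18]. The threshold does not depend on $\delta$, $\xi$ or $G$.

*Proof of Theorem 5.1.* For each fixed $k>0$, every row sum of $K_k$ is at most $1+G\sum_{j\ge1}jb^{kj}=O(G)$. Hence $N_k=O(G)$.

Next, take a clan that attains the depth $D$. Its subtree has $2^D$ nodes at distance $D$ from its root. These nodes are at a common distance, at most $2D+1$, from the leaf of the complementary clan nearest to that root. Thus $2^D\le G(2D+1)\le3G\,2^{D/2}$, and by Lemma 4.1,
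$$2^D\le9G^2,\qquad g\ge cG^{-C}. \tag{10}$$

**Part (i).** Insert these bounds and $N_0=m$ into Theorem 4.2. The factor $N_0$ occurs only when $p\le2$, and then $m\le m^{2/p}$.

**Part (ii).** We work on the event of Lemma 4.2 with $\epsilon=1/m$. Here $t=m^{-1/p+o(1)}$ and $\sqrt m\,t^p=m^{-1/2+o(1)}$.

Let $U_0$ and $V_0$ be the sets of leaves of $U$ and $V$ within distance $\log^2m$ of $y$. They are nonempty by (10), and have size $m^{o(1)}$. Put $U_1=U\setminus U_0$ and $V_1=V\setminus V_0$. On $U_1\times U^c$ and on $V_1\times V^c$ we have $\lambda_{ij}\le b^{\log^2m-1}\le t$, so both $R(i,j)$ and $\hat R(i,j)$ lie in $[0,(2t)^p]$. Every entry of $\hat R-R$ is at most $\tau$ in absolute value.

Let $a_U=\|R(U,y)\|$ and $a_V=\|R(V,y')\|$. The preceding bounds give
$$\|(\hat R-R)^{\{y,y'\}}\|\le m^{-c},\qquad\|\hat R(U_0,y)\|\ge a_U-m^{-c},\qquad\|\hat R(V_0,y')\|\ge a_V-m^{-c}.$$
Both $a_U$ and $a_V$ are at least $\delta^{D+2}=m^{-o(1)}$. By the row sum bound for $K_{2p}$, both are $O(\sqrt{\log m})$. On the other hand, $\sqrt{|U_1||V_1|}\,n^{-p/2}\ge c\log m$.

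Apply Lemma 4.7 to $S=U$ with $(I_0,J_0,I_1,J_1)=(U_0,\{y\},U_1,V_1)$, and symmetrically to $S=V$. W.h.p.,
$$s(U)\ge a_U-m^{-c},\qquad s(V)\ge a_V-m^{-c}.$$

Let $r\ge\delta$ be the affinity of the edge that defines the central pair. Multiplying the block $R(y,U)$ by $r^2$ makes the two rows of $R^{\{y,y'\}}$ proportional. So does multiplying $R(y',V)$ by $r^2$. Consequently,
$$s(\{y,y'\})\le(1-\delta^2)\min\{a_U,a_V\}+m^{-c}<\min\{s(U),s(V)\}.$$
SNJ fails by Lemma 4.4(i), with $A=\{y\}$ and $B=\{y'\}$.

**Part (iii).** Suppose that $\max|Z_{ij}|\le t$. If entry $(i,j)$ is kept, then $\lambda_{ij}>t$ and its error is at most $pt\le p\sqrt{t\lambda_{ij}}$. If it is set to zero, then $\lambda_{ij}\le3t$ and its error is $\lambda_{ij}^p\le\sqrt{3t\lambda_{ij}}$. Hence
$$\|\tilde R-R\|\le2p\sqrt t\,N_{1/2}\le CG\sqrt t .$$
By (10), this is below $g/2$ for the stated $n$, and Lemma 4.1 applies. ∎

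## 6 Comparison with earlier guarantees

For DNA data ($d=4$) with $\delta^2\ge1/2$, Eq. (2) becomes $\alpha=\max\{2-5\kappa,\,1-\kappa\}$. The sample complexity is then sublinear in $m$ on every topology once $\xi<2^{-3/10}\approx0.81$. The table lists exponents of $m$ for $d=4$. The last two columns are exact up to rounding.

| $\delta$ | $\xi$ | Guarantee of [1] | Worst case (Theorem 4.1) | Almost all trees (Theorem 5.1) |
|---|---|---|---|---|
| 0.80 | 0.90 | 2 | 1.49 | 2/3 |
| 0.75 | 0.80 | 2 | 0.93 | 2/3 |
| 0.72 | 0.75 | 2 | 0.72 | 2/3 |
| 0.50 | 0.60 | 4 | 2.02 | 2/3 |

These theorems concern SNJ. They do not lower the number of samples needed by the best algorithm for the problem. If $\delta^2>1/2$, the model lies in the Kesten–Stigum regime, where the method of [8] needs $O(\log^2m)$ samples. Theorem 4.1(ii) proves that SNJ cannot match this, so the remaining gap is a property of the algorithm and no further analysis can close it. Likewise, Theorem 5.1(ii) separates SNJ from short quartet methods [5] on almost all trees. By Theorem 5.1(iii), thresholding gives SNJ a polylogarithmic guarantee of the same kind as theirs, with no search over quartets.

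## Appendix A: Proofs of the lemmas of Section 4

*Proof of Lemma 4.1.* Let $A,B$ be as in the definition of $g$. The path from the root of $A$ to the root of $B$ has at least two interior nodes. Let $v$ be the first and $v'$ the last, and let $r\le\xi$ be their affinity. Let $A'$ and $B'$ be the branches at $v$ and $v'$ that leave the path.

Let $u_A,u_{A'}$ be the vectors of affinities between $v$ and the leaves of $A,A'$. Define $u_B,u_{B'}$ in the same way from $v'$. Then
$$R(A\cup B,A'\cup B')=\begin{pmatrix}u_A&0\\0&u_B\end{pmatrix}\begin{pmatrix}1&r\\r&1\end{pmatrix}\begin{pmatrix}u_{A'}&0\\0&u_{B'}\end{pmatrix}^T .$$
Hence $\sigma_2(R^{A\cup B})\ge(1-\xi)\min_X\|u_X\|^2$, where $X$ ranges over the four clans.

Let $k_i$ be the distance from a leaf $i\in X$ to the root of $X$. Then $\|u_X\|^2\ge\delta^2\sum_i\delta^{2k_i}$, and the sum is at least $\delta^{2D}$. Also $\sum_i2^{-k_i}=1$ and $\delta^2\ge2^{-(1+\gamma)}$, so by convexity
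$$\sum_i\delta^{2k_i}\ge\sum_i(2^{-k_i})^{1+\gamma}\ge|X|^{-\gamma}\ge m^{-\gamma}.$$

For the second claim, suppose that all active sets are clans and that there are more than three. Contracting each to a leaf gives a binary tree, so some two of them have a clan as their union. By Weyl's inequality, such a union has score below $g/2$, while every other union of two active sets has score above $g/2$. The claim follows by induction. ∎

*Proof of Lemma 4.2.* Let $L=\log(2m^2/\epsilon)$. Since $|Y(i,j)|\le1$, Hoeffding's inequality and a union bound give $\Pr(\max|Z_{ij}|>t)\le m^2e^{-nt^2/2}=\epsilon/2$.

We use the following form of the matrix Bernstein inequality [16, Theorem 6.1.1]. Let $M_1,\dots,M_n$ be independent, centered, symmetric $m\times m$ matrices with $\|M_l\|\le a$ and $\|\sum_l\mathbb EM_l^2\|\le\nu$. Then
$$\Pr\Big(\Big\|\sum_lM_l\Big\|>\sqrt{2\nu L}+\tfrac23aL\Big)\le2me^{-L}.$$

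Let $Q=K_{p-1}\circ Y$, so that $\mathbb EQ=R$. By the Schur product theorem, $K_{p-1}$ is positive semidefinite, being an entrywise power of $\mathbb EY$. The same theorem shows that $Q$ and
$$(N_{p-1}I-K_{p-1})\circ Y=N_{p-1}I-Q$$
are positive semidefinite. Hence $\|Q-R\|\le N_{p-1}$ and
$$\mathbb E(Q-R)^2\preceq\mathbb EQ^2\preceq N_{p-1}R .$$
The matrix $K_{p-1}\circ Z$ is the sample mean of $Q-R$. Taking $a=N_{p-1}$ and $\nu=nN_{p-1}N_p$ gives the bound on $\|F\|$, with failure probability at most $\epsilon/m$.

Now assume that $|Z_{ij}|\le t$, and write $\lambda=\lambda_{ij}$. If $p=1$, then $|\Delta_{ij}|=(-\hat\lambda_{ij})_+\le t$. If $p\ge2$, the function $z_+^p$ has a locally Lipschitz derivative, and Taylor's theorem gives
$$|\Delta_{ij}|\le\tfrac12\tau^2(\lambda+t)^{p-2}.$$
If $\lambda\ge(p-1)t$, then $(\lambda+t)^{p-2}\le e\lambda^{p-2}$. Otherwise $\lambda+t\le\tau$. This proves the entrywise bound. It implies $\|\Delta\|\le\frac32\tau^2N_q+m\tau^p$, and (5) follows because $N_{p-1}\le N_q$. ∎

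*Proof of Lemma 4.3.* The case $k=0$ is clear. For $k\ge1$, root the tree at a leaf, so that each node has at most two children.

For $j\ge0$, let $T_j$ be the matrix with rows indexed by nodes and columns by leaves, where $T_j(v,i)=1$ if $v$ is the $j$-th ancestor of $i$, and $T_j(v,i)=0$ otherwise. Each column has at most one nonzero entry, and each row has at most $\min\{2^j,m\}$. So $\|T_j\|^2\le\min\{2^j,m\}$.

Put $T=\sum_jb^{kj}T_j$. The lowest common ancestor of two leaves $i,i'$ contributes $b^{k\,\mathrm{dist}(i,i')}\ge\lambda_{ii'}^k$ to $(T^TT)(i,i')$. Thus $0\le K_k\le T^TT$ entrywise, and
$$\sqrt{N_k}\le\|T\|\le\sum_{0\le j\le\log_2m}2^{j(1-k\kappa)/2}+\sqrt m\sum_{j>\log_2m}2^{-jk\kappa/2}.$$
Summing the geometric series gives the claim. ∎

*Proof of Lemma 4.4.* Suppose that SNJ succeeds, so that every active set is a clan. A clan properly contained in another clan lies in one of the two subtrees below the root of the latter. This has three consequences.

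- (a) Two merged sets are branches at a common node. The three final sets are the branches at one node.
- (b) When a set has been formed, all clans contained in it have been formed. This follows from (a) by induction.
- (c) Of two disjoint clans, at least one lies in a final set. Indeed, their subtrees are disjoint, so one of them avoids the node at which the final sets meet.

**Part (i).** By (b) and (c), applied to $U$ and $V$, some merge has score above $\rho$. Consider the moment just before the first such merge. Every union of two active sets then has score above $\rho$. By (b), no active set contains $U$ or $V$.

A clan that meets $A$ and is not contained in $A$ must contain $U$ or $V$. Therefore $A$ is a union of active sets. If there were more than one, two of them would have as their union a clan contained in $A$, whose score is at most $\rho$. So $A$ is active, and likewise $B$. This contradicts $s(A\cup B)\le\rho$.

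**Part (ii).** By (b) and (c), applied to $X_1\cup X_2$ and $X_3\cup X_4$, at least two of the four clans are formed. Let $X_i$ be the first and $X_j$ the second. By (a) and (b), neither $X_i$ nor $\{y\}$ can be merged with another set before $X_j$ is formed. So every merge after the one forming $X_i$, up to and including the one forming $X_j$, has score at most $s(X_i\cup\{y\})\le\rho$.

By (b), some merge no later than the one forming $X_i$ has score above $\rho$. Take the last such merge. All subsequent merges, up to and including the one forming $X_j$, have score at most $\rho$.

Consider the moment just before the chosen merge. Neither $X_i$ nor $X_j$ has been formed, and every union of two active sets has score above $\rho$. The next merge inside $X_i$ joins two sets that are already active, so its score is above $\rho$. The same holds for the next merge inside $X_j$. These two merges are distinct. One of them therefore comes after the chosen merge and no later than the one forming $X_j$, a contradiction. ∎

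*Proof of Lemma 4.5.* Let $M'=[u\ w]^TM[v\ z]$ and $E'=[u\ w]^TE[v\ z]$. Then
$$\det M'=\sigma\,w^TEz+\det E',\qquad|\det E'|\le\|E\|^2,\qquad\|M'\|\le2\sigma.$$
The claim follows from $\sigma_2(M)\ge\sigma_2(M')\ge|\det M'|/(2\sigma)$. ∎

*Proof of Lemma 4.6.* Let $k=\lfloor\frac12\log_2\min\{|I|,|J|\}\rfloor$. At most $2^{k+1}$ nodes lie within distance $k$ of any leaf. So in all but a vanishing fraction of the quadruples $(i,j,i',j')\in(I\times J)^2$, all six distances exceed $k$. Call these quadruples *separated*.

The model can be generated by keeping each edge $e$ independently with probability $\lambda_e$ and giving the resulting components independent uniform states. The four states of a separated quadruple are therefore within $6b^k$, in total variation, of independent uniform states. For independent uniform states, $Y(i,j)$ and $Y(i',j')$ are independent with variance $1/p$.

By the central limit theorem for bounded triangular arrays, $\sqrt n(Z_{ij},Z_{i'j'})$ converges in law to two independent $\mathcal N(0,1/p)$ variables along every sequence of separated quadruples. By Hoeffding's inequality, each moment of $\sqrt nZ_{ij}$ is bounded uniformly over all pairs. Write $\bar f=\mathbb Ef(\mathcal N(0,1/p))$. It follows that
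$$\mathbb E\big[(f(\sqrt nZ_{ij})-\bar f)(f(\sqrt nZ_{i'j'})-\bar f)\big]$$
is bounded over all quadruples and tends to zero uniformly over the separated ones. Averaging over the quadruples proves convergence in $L^2$. ∎

*Proof of Lemma 4.7.* Consider $\hat R(I_0\cup I_1,J_0\cup J_1)$, a submatrix of $\hat R^S$. The second singular value of its block diagonal part is at least $\min\{\|\hat R(I_0,J_0)\|,\|\hat R(I_1,J_1)\|\}$. The other two blocks have at most $m(|I_0|+|J_0|)$ entries in total, and w.h.p. all of them lie in $[0,(2t)^p]$.

The norm of $\hat R(I_1,J_1)$ is at least $\sqrt{|I_1||J_1|}$ times its average entry. Since $\hat R(i,j)\ge(Z_{ij})_+^p$, Lemma 4.6 with $f(z)=z_+^p$ shows that this average is w.h.p. at least $cn^{-p/2}$. Weyl's inequality completes the proof. ∎

## Appendix B: Proof of Lemma 5.1

Fix a leaf, delete it, and root the remaining tree at its former neighbor. Order the children at random and erase the labels. The result is uniform among the $\mathrm{Cat}_{m-2}$ plane binary trees with $m-1$ leaves, where $\mathrm{Cat}_k$ is the $k$-th Catalan number. Equivalently, it is a Galton–Watson tree, with $0$ or $2$ children equally likely, conditioned on having $m-1$ leaves. The conditioning event has probability $\mathrm{Cat}_{m-2}2^{-(2m-3)}\ge cm^{-3/2}$.

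**Growth.** Let $\Gamma_j$ be the size of generation $j$ in the unconditioned tree. Fix $k\ge1$ and write $\mathbb E(1+1/k)^{\Gamma_j}=1+\theta_j$. Then $\theta_0=1/k$ and $\theta_{j+1}=\theta_j+\theta_j^2/2$. Hence $1/\theta_{j+1}\ge1/\theta_j-1/2$, which gives $\theta_{k-1}\le2$. For $G=5\log_2m$, Markov's inequality yields
$$\Pr(\Gamma_{k-1}>Gk)\le3(1+1/k)^{-Gk}\le3m^{-5}.$$
After conditioning, and a union bound over the $m$ leaves and all $k\le m$, the growth condition fails with probability $O(m^{-3/2})$.

**A central pair.** Walk down from the root, always moving to a child with the larger number of leaves below it. Given the subtree sizes seen so far, the current subtree is uniform among plane binary trees of its size $N$. For $N\ge3$, its root has a leaf child with probability $2\,\mathrm{Cat}_{N-2}/\mathrm{Cat}_{N-1}\ge1/2$.

The first subtree on the walk with at most $m/2$ leaves has at least $m/4$ leaves. From there, take $j=\lfloor\frac14\log_2\log m\rfloor$ pairs of steps. The subtree size remains at least $4^{-j}m/4$, which exceeds $m/\log m$ for large $m$. In each pair of steps, both discarded children are leaves with conditional probability at least $1/4$. When this happens, the two leaves form a central pair. So a central pair exists with probability at least $1-(3/4)^j\to1$. ∎
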